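# Matrix Convexity at a Single Size: The Critical Dimension of the Coefficient Matrix Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric noncommutative function which is rational in $Z$ and quadratic in $H$, such as a Hessian, can be written as $V^TMV$ with a border vector $V$ and a coefficient matrix $M$. Camino, Helton, Skelton and Ye proved that positivity of this function, on a suitable domain and in all large matrix sizes, forces positivity of $M$. We show that for real square matrices one explicit size is enough.

Suppose that the coefficients in each block of $V$ are linearly independent and have a common linear representation of size $d$. Let $t$ be the codimension bound which occurs in their proof. For every even $n\ge\max(t+1,6d)$, and every $n\times n$ tuple $Z$ in the domain and outside a hypersurface independent of $M$, positivity at $Z$ is equivalent to $M(Z)\ge0$. If the representations are defined at a scalar point, this holds for all $n\ge\max(t+2,6d)$. The number $t$ is critical: if $n\le t$, then at every point the equivalence fails for some numerical coefficient matrix. We also obtain the optimal size, in terms of $d$, for detecting linear independence of noncommutative rational functions.

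**Mathematics Subject Classification (2020).** Primary 47A63; Secondary 15A39, 14P10, 16K40.

**Keywords.** Noncommutative rational function, matrix convexity, border vector, local linear dependence.

## 1. Introduction

The convexity algorithm of Camino, Helton, Skelton and Ye [CHSY03] writes the Hessian of a noncommutative rational function as
$$Q(Z)[H]=V(Z)[H]^T\,M(Z)\,V(Z)[H]$$
and returns inequalities which express $M(Z)\ge0$. These clearly imply convexity. The main theorems of that paper, Theorems 8.2 and 8.3, give a converse for domains which are defined by symbolic inequalities and satisfy an openness condition in all large sizes. The proof passes to direct sums of unbounded size. It therefore leaves open whether, in a given size $n$, the algorithm can miss an open region of convexity. This paper addresses that question.

### 1.1. The Idea Behind the Size Bound

Positivity of $Q$ at $Z$ says that $M(Z)$ is nonnegative on all vectors $V(Z)[H]x$. For a suitable fixed $x$ these vectors form a subspace of codimension $t$, where $t$ is read off from the shape of $V$. In [CHSY03] this bounds the number of negative eigenvalues of $M(Z)$ by $t$, and direct sums then remove them.

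We keep $Z$ fixed and let $x$ vary. To reach a prescribed vector, $x$ must solve $t$ homogeneous linear equations in $n$ unknowns, which suggests the condition $n>t$. The difficulty is that the solutions could all be degenerate, and when $n=t+1$ there is in general only one line of them. We exclude this by invariant theory and a congruence in prime dimension.

### 1.2. The Results

Let $V$ have block linearly independent coefficients and order $d$, as defined in Section 2.

- For even $n\ge\max(t+1,6d)$, positivity of $Q$ at a generic real $n\times n$ point is equivalent to positivity of $M$ at that point. Hence the test is exact on every open set of that size on which $V$ and $M$ are defined. If $V$ is defined at a scalar point, every $n\ge\max(t+2,6d)$ works as well (Theorems 3.1 and 3.2).
- For every $V$ and every $n\le t$, the implication from $Q$ to $M$ fails at each point for some numerical coefficient matrix (Theorem 3.3).

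Thus, among even sizes $n\ge6d$, the condition $n>t$ is necessary and sufficient. An odd size $n=t+1$ can fail, and $6d$ cannot be replaced by a number below $d$ (Section 4). We do not claim that the factor $6$ is optimal. Rectangular and complex Hermitian variables are not treated.

### 1.3. Earlier Work

The codimension count of [CHSY03] underlies much later work on convexity and curvature; see [HM04, HMV06, DHM11] and the survey [HKM13]. Two later results are closest to ours.

Hay, Helton, Lim and McCullough [HHLM08, Proposition 3.1 and Remark 3.2] observe, for polynomials, that a bounded number of copies of a tuple suffices in the direct sum argument. This requires positivity at such multiples, which an open set of one size need not contain.

Jury, Klep, Mancuso, McCullough and Pascoe [JKMMP22, Theorem 1.1] determine the largest domain of partial convexity of a rational function of Hermitian variables which is regular at the origin. The competing domains must be closed under direct sums and contain a free open set with scalar points.

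I know of no earlier version of the coefficient matrix test for arbitrary open sets of one size, nor of a matching lower bound.

The other ingredient of [CHSY03] is that locally linearly dependent functions are linearly dependent. Brešar and Klep [BK13] gave size bounds for polynomials. For dependence of the vectors $L_a(Z)x$, their bounds are factorial in the number of polynomials or exponential in the degree. Volčič [Vol18] extended their method, with explicit bounds, to rational functions. Theorem 6.4 below gives the bound $d$ for unconstrained complex matrices, which is optimal in terms of $d$. It uses a theorem of Derksen and Makam [DM17]. The argument in prime dimension is prompted by Karpenko's incompressibility theorem [Kar13].

### 1.4. Two Examples

**Example 1.1.** Let $X=X^T$. The Hessian of $X^3$ has
$$V=\begin{pmatrix}H\\HX\end{pmatrix},\qquad M=2\begin{pmatrix}X&1\\1&0\end{pmatrix},\qquad t=1.$$
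The matrix $M$ is never positive semidefinite, although $X^3$ is convex on the positive scalars. So the test misses an open set in size $n=t$. □

**Example 1.2.** Let $H=H^T$ and let $V$ have the entries $H,HZ,\dots,HZ^{13}$. Here $t=91$ and $d=14$. Our theorems decide every size: the test is exact at generic points, for all coefficient matrices, if and only if $n\ge92$. □

### 1.5. Notation

The same letter denotes a tuple of indeterminates and a tuple of matrices substituted for it. The superscript $T$ is the transpose, without conjugation even over $\mathbb C$. A property holds *generically* if it holds on a nonempty Zariski open set.

### 1.6. The Layout of the Paper

Part I contains the definitions (Section 2), the main theorems (Section 3) and examples (Section 4). Part II contains the proofs. Section 5 reduces the problem to a rank condition and proves the lower bound. Section 6 treats linear dependence, Section 7 produces nondegenerate solutions $x$, and Section 8 assembles these results.

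# Part I. The Test at One Size

## 2. Definitions

### 2.1. Rational Functions and Borders

We list the variables together with their transposes as $Z=(Z_1,\dots,Z_g)$. Thus $Z_j^T=Z_{j^*}$ for an involution $j\mapsto j^*$, whose fixed points are the symmetric variables. A *rational function* is an element of the real free skew field on these $g$ letters. The space $\mathcal M_n$ consists of the tuples of real $n\times n$ matrices with $Z_j^T=Z_{j^*}$.

The directions $H=(H_1,\dots,H_k)$ are listed in the same way. Matrices substituted for them always satisfy $H_i^T=H_{i^*}$.

A *border vector* is a column $V(Z)[H]$ with entries
$$H_{i(a)}L_a(Z),\qquad a=1,\dots,r,\quad r\ge1,$$
where the *coefficients* $L_a$ are rational functions. The indices $a$ with $i(a)=i$ form *block* $i$, of cardinality $\ell_i\ge0$. The coefficients are *block linearly independent* if those in each block are linearly independent over $\mathbb R$. One can always arrange this by choosing a basis in each block and absorbing constants into $M$.

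Two distinct indices $a,b$ are *linked* if $i(b)=i(a)^*$. We write a linked pair as $(a,b)$ with $b<a$. The number of linked pairs is
$$t=\sum_{i=i^*}\frac{\ell_i(\ell_i-1)}2+\sum_{i<i^*}\ell_i\ell_{i^*}.$$
This is the number $t$ of [CHSY03, Proposition 9.8]. All indices linked to a given $a$ lie in one block.

### 2.2. Order and Adequate Sizes

**Definition 2.1 (Order).** The border has *order* $d$ if for each nonempty block there are a real $d\times d$ pencil $\Lambda=\Lambda_0+\sum_j\Lambda_jZ_j$, invertible over the free skew field, and vectors $v,c_a\in\mathbb R^d$ such that
$$L_a=c_a^T\Lambda^{-1}v\qquad\text{for all $a$ in the block.}\tag{2.1}$$

Every rational expression has a representation of this kind whose pencil is invertible wherever the expression is defined [HMS18]. Direct sums give a common representation for a block. So every border has an order.

We fix the representations (2.1) and use them to evaluate $V$. Let $\mathcal D_n\subseteq\mathcal M_n$ be the set where all the pencils are invertible. Given a symmetric $r\times r$ matrix $M$ of rational expressions, let $\Omega_n$ be the open subset of $\mathcal D_n$ on which $M$ is defined. We call $Q=V^TMV$ *positive at* $Z\in\Omega_n$ if $Q(Z)[H]\ge0$ for all real $H$ of size $n$.

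**Definition 2.2 (Adequate Size).** A size $n$ is *adequate* if $n=n_0+n_1$, where

1. $n_0$ is even and $n_0\ge\max(t+1,6d)$;
2. either $n_1=0$, or $n_1\ge1$ and $\mathcal D_{n_1}\ne\emptyset$.

In particular, every even $n\ge\max(t+1,6d)$ is adequate. If $\mathcal D_1\neq\emptyset$, so is every $n\ge\max(t+2,6d)$.

### 2.3. Faithful Points and Certificates

**Definition 2.3 (Faithful Point).** A point $Z\in\mathcal D_n$ is *faithful* if every real symmetric $nr\times nr$ matrix $S$ satisfying
$$V(Z)[H]^T\,S\,V(Z)[H]\ge0\quad\text{for all real }H$$
is positive semidefinite.

Now let $L_1,\dots,L_r$ be the values of the coefficients at any real or complex $n\times n$ tuple where the pencils are invertible. A vector $x$ is *separating* if, in each block, the vectors $L_ax$ are linearly independent. For a list $w=(w_1,\dots,w_r)$ of column vectors, let $\Phi(w)$ be the $t\times n$ matrix with rows
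$$w_a^TL_b-w_b^TL_a,\qquad (a,b)\text{ linked}.$$

**Definition 2.4 (Certificate).** A *certificate* is a pair $(x,w)$ such that $x$ is separating, $\operatorname{rank}\Phi(w)=t$, and $\Phi(w)x=0$.

Proposition 5.3 shows that a point of $\mathcal D_n$ is faithful exactly when it has a real certificate.

## 3. Theorems on Convexity and Positivity

### 3.1. The Main Result on Convexity

Let $\Gamma$ be a symmetric rational function of $Z=(A,X)$. It is *convex at* $Z$ if its Hessian $\frac{d^2}{d\tau^2}\Gamma(A,X+\tau H)|_{\tau=0}$ is positive at $Z$. In the next theorem $\Gamma$ is also required to be defined on $\Omega_n$.

**Theorem 3.1 (Convexity at One Size).**

**Assumptions.** *The Hessian of $\Gamma$ is $V^TMV$, where $V$ has order $d$ and block linearly independent coefficients. The size $n$ is adequate. The set $\mathcal U\subseteq\Omega_n$ is contained in the closure of its interior.*

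**Conclusion.** *The following are equivalent:*

a. *$\Gamma$ is convex at every point of $\mathcal U$;*

b. *$M(Z)\ge0$ for every $Z\in\mathcal U$.*

*Suppose also that symbolic elimination gives*
$$PMP^T=\mathsf L\operatorname{diag}(D_1,\dots,D_q,R)\,\mathsf L^T,$$
*with all factors defined on $\mathcal U$. Here $P$ is a permutation, $\mathsf L$ is unit lower triangular, and $R$, if present, has zero diagonal. Then (a) and (b) are equivalent to:*

c. *$D_1(Z),\dots,D_q(Z)\ge0$ and $R(Z)=0$ for every $Z\in\mathcal U$.*

*Proof.* The equivalence of (a) and (b) is Theorem 3.2(b). Since $\mathsf L(Z)$ is invertible, (b) says that all $D_j(Z)$ and $R(Z)$ are positive semidefinite. A positive semidefinite matrix with zero diagonal is zero. □

### 3.2. The Main Result on Quadratic Functions

**Theorem 3.2 (Positivity at One Size).**

**Assumptions.** *The border $V$ has order $d$ and block linearly independent coefficients, $Q=V^TMV$, and $n$ is adequate.*

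**Conclusion.**

a. *There is a nonzero polynomial $f$ on $\mathcal M_n$, independent of $M$, such that the faithful points are exactly those with $f(Z)\ne0$. In particular, if $Z\in\Omega_n$ and $f(Z)\neq0$, then $Q$ is positive at $Z$ if and only if $M(Z)\ge0$.*

b. *If $\mathcal U\subseteq\Omega_n$ is contained in the closure of its interior, then $Q$ is positive on $\mathcal U$ if and only if $M\ge0$ on $\mathcal U$.*

c. *Let the sets $\mathcal G_q\subseteq\Omega_q$, $q\geq1$, form a family closed under direct sums, and let $\mathcal G_n$ have an interior point. For each $q$, positivity of $Q$ on $\mathcal G_{n+q}$ implies $M\ge0$ on $\mathcal G_q$.*

The proof is completed in Section 8. For square matrices this contains [CHSY03, Theorem 8.3]. Indeed, a suitable direct sum of copies of a given tuple has large adequate size, and (b) applies in that size.

### 3.3. The Lower Bound

**Theorem 3.3 (Failure up to Size $t$).** *Let $V$ be any border and let $1\le n\le t$.*

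a. *No point of $\mathcal D_n$ is faithful.*

b. *Suppose $g\ge2$. Every nonempty open subset of $\mathcal D_n$ contains a nonempty open set $\mathcal U$ with the following property. For some symmetric polynomial matrix $M$, the function $V^TMV$ is positive on $\mathcal U$, while $M(Z)$ has a negative eigenvalue for every $Z\in\mathcal U$.*

The proof is in Section 5.3. With new variables $X$, the function $Q(Z)[H]$ is the Hessian in $X$ of $\frac12Q(Z)[X]$. So the lower bound applies to convexity as well.

## 4. Examples

**Example 4.1 (Parity matters).** Let $L=Z_1-Z_1^T$, with $Z_1$ nonsymmetric. Let $V$ have the entries $H_iL$ and $H_i^TL$ for $t$ independent nonsymmetric directions. There are $t$ linked pairs. The pencil $\left(\begin{smallmatrix}1&-L\\0&1\end{smallmatrix}\right)$ shows that $V$ has order $2$ and that $\mathcal D_n=\mathcal M_n$.

For odd $n$ the skew-symmetric matrix $L$ is singular. If $(x,w)$ is a certificate, then $\Phi(w)$ annihilates both $\ker L$ and the vector $x\notin\ker L$. Hence $t\le n-2$. So for even $t$, no point of size $t+1$ is faithful. □

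**Example 4.2 (The order matters).** Let $H$ be nonsymmetric and let $V$ have the entries $H,HZ_1,\dots,HZ_1^{d-1}$. Then $t=0$. The coefficients form the first column of $(I-NZ_1)^{-1}$, where $N$ is the $d\times d$ lower shift, so $V$ has order $d$. For $n<d$ there is no separating vector, and hence no faithful point. □

**Example 4.3 (A function given by a realization).** Let all variables be symmetric. Let $\Gamma=v^T\Lambda(A,X)^{-1}v$, where $v\ne0$ and $\Lambda$ is a symmetric $d\times d$ pencil invertible over the free skew field. Denote the coefficients of $X_1,\dots,X_k$ in $\Lambda$ by $T_1,\dots,T_k$.

Choose a basis $L_1,\dots,L_\ell$ among the entries of $\Lambda^{-1}v$, and write $\Lambda^{-1}v=C\operatorname{col}(L_1,\dots,L_\ell)$ with $C$ constant. The Hessian has border entries $H_iL_j$ and coefficient matrix
$$M=2B^T\Lambda^{-1}B,\qquad B=(T_1C\ \cdots\ T_kC).$$
Let $n$ be even, $n\ge6d$ and $n>k\binom d2$. By Theorem 3.1, every open subset of $\mathcal D_n$ on which $\Gamma$ is convex lies in the domain $B^T\Lambda^{-1}B\ge0$. On that domain $\Gamma$ is convex in all sizes.

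For $C=I$ this inequality is the real form of the condition in [JKMMP22, Theorem 1.1]. Here it follows from one size, without regularity at the origin. □

# Part II. Proofs

## 5. The Range of the Border Vector at a Fixed Point

In Sections 5.1 and 5.2 the $L_a$ are fixed $n\times n$ matrices over $\mathbb F=\mathbb R$ or $\mathbb C$.

### 5.1. A Fixed Vector

For a linked pair, the matrix $K_{ab}=L_a^TH_{i(b)}L_b-L_b^TH_{i(a)}L_a$ is skew-symmetric. The entry $(a,b)$ of $\Phi(V[H]y)x$ is $y^TK_{ab}x$. Therefore
$$\Phi(V[H]y)\,x=-\Phi(V[H]x)\,y,\qquad \Phi(V[H]x)\,x=0.\tag{5.1}$$
The next lemma is [CHSY03, Proposition 9.8] with the equations made explicit.

**Lemma 5.1.** *If $x$ is separating, then the linear map $w\mapsto\Phi(w)x$ is onto $\mathbb F^t$, and its kernel is $\mathcal R_x=\{V[H]x:\text{all }H\}$.*

*Proof.* Fix a linked pair $(a,b)$. Choose $w_a$ with $w_a^TL_bx=1$ and $w_a^TL_{b'}x=0$ for the other $b'$ in the block of $b$. Let the other components of $w$ vanish. Then $\Phi(w)x$ is the coordinate vector of $(a,b)$. So the map is onto.

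By (5.1), $\mathcal R_x$ lies in the kernel. Conversely, let $\Phi(w)x=0$. Let $U_i$ and $W_i$ have the columns $L_ax$ and $w_a$, for $a$ in block $i$. Then $U_{i^*}^TW_i=W_{i^*}^TU_i$. Choose left inverses $U_i^+$ of the $U_i$ and put
$$H_i=W_iU_i^++(W_{i^*}U_{i^*}^+)^T-(U_{i^*}^+)^TU_{i^*}^TW_iU_i^+,$$
where terms involving an empty block are zero. Then $H_i^T=H_{i^*}$ and $H_iU_i=W_i$. Thus $w=V[H]x$. □

**Lemma 5.2.** *Let $\Psi_0$ be an $s\times n$ matrix of rank $s$, and let $\Psi_0x_0=0$. There is a rational map $\Psi\mapsto x(\Psi)$ over $\mathbb F$, defined at $\Psi_0$, with $x(\Psi_0)=x_0$, such that $\operatorname{rank}\Psi=s$ and $\Psi x(\Psi)=0$ on a Zariski open neighborhood of $\Psi_0$.*

*Proof.* Take a right inverse $C$ of $\Psi_0$. Where $\Psi C$ is invertible, put $x(\Psi)=x_0-C(\Psi C)^{-1}\Psi x_0$. □

### 5.2. A Moving Vector

For $Z\in\mathcal D_n$ put
$$\Sigma(Z)=\{V(Z)[H]x:\ H\text{ real},\ x\in\mathbb R^n\}\subseteq\mathbb R^{nr}.$$
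This set is semialgebraic and closed under multiplication by real scalars.

**Proposition 5.3.** *For $Z\in\mathcal D_n$ the following are equivalent:*

i. *$Z$ is faithful;*

ii. *$\Sigma(Z)$ is dense;*

iii. *$\Sigma(Z)$ has an interior point;*

iv. *there is a real certificate at $Z$.*

*Proof.* The hypothesis on $S$ in Definition 2.3 says that $w^TSw\ge0$ on $\Sigma(Z)$. So (ii) implies (i).

If (ii) fails, then $\Sigma(Z)$ misses an open ball of some radius $\varepsilon\in(0,1]$ about a unit vector $w_0$. Each line through the origin in $\Sigma(Z)$ misses this ball, so
$$(w_0^Tw)^2\le(1-\varepsilon^2)|w|^2\qquad(w\in\Sigma(Z)).\tag{5.2}$$
The matrix $S=(1-\varepsilon^2)I-w_0w_0^T$ shows that (i) fails.

A dense semialgebraic set has an interior point, so (ii) implies (iii).

Assume (iii). By Sard's theorem, the map $(x,H)\mapsto V[H]x$ has surjective differential at some point with $x\ne0$. This means that
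$$\mathcal R_x+V[H]\mathbb R^n=\mathbb R^{nr}.\tag{5.3}$$
Since $V[H]x\in\mathcal R_x$, the codimension of $\mathcal R_x$ is at most $n-1$. A nontrivial relation $\sum\lambda_aL_ax=0$ within a block would impose the $n$ independent equations $\sum\lambda_aw_a=0$ on $\mathcal R_x$. Hence $x$ is separating.

Apply the map $w\mapsto\Phi(w)x$ to (5.3). By Lemma 5.1, the map $y\mapsto\Phi(V[H]y)x$ is onto $\mathbb R^t$. By (5.1), $\Phi(V[H]x)$ has rank $t$ and annihilates $x$. So $(x,V[H]x)$ is a certificate, and (iv) holds.

Finally, let $(x_0,w_0)$ be a real certificate. Apply Lemma 5.2 to $\Phi(w_0)$. It gives a rational function $x(w)$ with $\Phi(w)x(w)=0$. This vector is separating at $w_0$, and hence for generic $w$. By Lemma 5.1, all such $w$ belong to $\Sigma(Z)$. This proves (ii). □

### 5.3. A Moving Point

**Proposition 5.4.**

a. *The faithful points of size $n$ form a set $\{f\ne0\}$, where $f$ is a real polynomial on $\mathcal M_n$, possibly zero.*

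b. *Suppose there is a complex certificate at a complex $n\times n$ tuple which satisfies $Z_j^T=Z_{j^*}$ and at which the pencils are invertible. Then $f$ is nonzero.*

c. *If $Z$ is faithful and $Z'\in\mathcal D_q$, then $Z\oplus Z'$ is faithful.*

*Proof.* By Lemma 5.1 every certificate has the form $(x,V[H]x)$. By (5.1), such a pair is a certificate exactly when $\Phi(V[H]x)$ has rank $t$ and each matrix $U_i=(L_ax)_{i(a)=i}$ has rank $\ell_i$.

Form all products of one $t\times t$ minor of $\Phi(V[H]x)$ and one $\ell_i\times\ell_i$ minor of each $U_i$. Multiply them by a high power of the product of the determinants of the pencils. This gives finitely many real polynomials in $(Z,x,H)$. One of them is nonzero at a point exactly when the pencils are invertible and $(x,V[H]x)$ is a certificate.

Let $f(Z)$ be the sum of the squares of their coefficients as polynomials in $(x,H)$. Then (a) follows from Proposition 5.3. Under the hypothesis of (b), one of these real polynomials is nonzero at a complex point, so $f$ is nonzero. For (c), extend $x$ and the $w_a$ by zeros. □

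*Proof of Theorem 3.3.* A certificate has $x\ne0$ in the kernel of a matrix with $n$ columns and rank $t$. This requires $n>t$, so (a) follows from Proposition 5.3.

For (b), consider the semialgebraic set $\{(Z,w):Z\in\mathcal D_n,\ w\in\Sigma(Z)\}$. Its fibers have empty interior by (a) and Proposition 5.3. It therefore has empty interior and is nowhere dense. So the given open set contains a nonempty open set $\mathcal O$ on which $\Sigma(Z)$ misses one fixed ball. After scaling, (5.2) holds with the same $w_0$ and $\varepsilon$ for all $Z\in\mathcal O$.

Put $S_0=(1-\varepsilon^2/2)I-w_0w_0^T$. Every symmetric $S$ with $\|S-S_0\|<\varepsilon^2/2$ is nonnegative on $\Sigma(Z)$ for all $Z\in\mathcal O$, and satisfies $w_0^TSw_0<0$.

The tuples which generate the algebra $\mathbb R^{n\times n}$ form a Zariski open subset of $\mathcal M_n$. It is nonempty because $g\ge2$. For two symmetric variables, use a diagonal matrix with distinct entries and the matrix of all ones. For a nonsymmetric variable, use the shift and its transpose.

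Choose such a tuple $Z_0\in\mathcal O$. There is a polynomial matrix $M$ with $M(Z_0)=S_0$, and we may replace $M$ by $(M+M^T)/2$. Now take for $\mathcal U$ a small neighborhood of $Z_0$. □

## 6. Linear Dependence at One Size

In Sections 6 and 7 we ignore transposes and substitute arbitrary tuples
$$Y\in\mathcal Y_m=(\mathbb C^{m\times m})^g$$
for the $g$ letters. The group $GL_m=GL_m(\mathbb C)$ acts on $\mathcal Y_m$ by conjugation. A rational map $F$ from $\mathcal Y_m$ to $\mathbb C^{m\times m}$ is *covariant* if $F(\sigma Y\sigma^{-1})=\sigma F(Y)\sigma^{-1}$. All representations of $GL_m$ below are finite-dimensional and rational.

### 6.1. Semi-invariants

The first two lemmas are standard. The second is a form of the fact that the generic division algebra of degree $m$ has exponent $m$; see [Sal99].

**Lemma 6.1.** *Let $P$ be a nonzero polynomial map between two representations of $GL_m$, whose coordinates have no nonconstant common factor. Suppose that for each $\sigma$ the vectors $P(\sigma z)$ and $\sigma P(z)$ are proportional for generic $z$. Then there is an integer $\gamma$ with*
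$$P(\sigma z)=(\det\sigma)^\gamma\,\sigma P(z).$$

*Proof.* The polynomial vectors $\sigma^{-1}P(\sigma z)$ and $P(z)$ are proportional over the field of rational functions, and each has coprime coordinates. By unique factorization their ratio is a nonzero constant $\chi(\sigma)$. The function $\chi$ is a regular character of $GL_m$, hence a power of the determinant. □

**Lemma 6.2.** *Let $W$ be a representation of $GL_m$ on which $\zeta I$ acts as $\zeta^\omega$. Let $N(Y)\subseteq W$ be the kernel or the range of a matrix depending rationally on $Y\in\mathcal Y_m$, with generic dimension $\nu$. If $N(\sigma Y\sigma^{-1})=\sigma N(Y)$ generically, then $m$ divides $\omega\nu$.*

*In particular, a covariant map of generic rank less than $m$ is zero.*

*Proof.* Take the exterior product of a basis of $N(Y)$ over $\mathbb C(\mathcal Y_m)$, clear denominators, and remove common factors. Lemma 6.1 applies to the resulting map into $\bigwedge^\nu W$. Since $\zeta I$ fixes $Y$, we get $1=\zeta^{m\gamma+\omega\nu}$ for all $\zeta\ne0$. For the last assertion, apply this to the range of the map in $W=\mathbb C^m$. □

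Let $G_1,\dots,G_s$ be block columns, each consisting of $\kappa$ covariant maps. For a row vector $\theta$ of length $\kappa m$, put
$$\Psi(Y,\theta)=\begin{pmatrix}\theta G_1(Y)\\ \vdots\\ \theta G_s(Y)\end{pmatrix}\in\mathbb C^{s\times m}.\tag{6.1}$$
We let $\sigma$ act by $(Y,\theta)\mapsto(\sigma Y\sigma^{-1},\theta(I_\kappa\otimes\sigma^{-1}))$. This changes $\Psi$ into $\Psi\sigma^{-1}$.

**Proposition 6.3 (Maximal Rank).** *For generic $(Y,\theta)$,*
$$\operatorname{rank}\Psi(Y,\theta)=\min\bigl(m,\ \dim\operatorname{span}\{G_1(Y),\dots,G_s(Y)\}\bigr).$$
*The same holds for block rows applied to a generic column vector.*

*Proof.* The generic rank $\rho$ is at most the right side, so we may assume $\rho<m$. Take the exterior product of $\rho$ generically independent columns of $\Psi$. It is homogeneous of degree $\rho$ in $\theta$. Clear its denominators, which involve only $Y$, and remove common factors. We obtain a polynomial map $P(Y,\theta)$ into $\bigwedge^\rho\mathbb C^s$, homogeneous in $\theta$ of a degree $\rho'$ with $0\le\rho'\le\rho$.

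The column space of $\Psi$ is invariant under $GL_m$. So Lemma 6.1 applies, with the trivial action on $\bigwedge^\rho\mathbb C^s$. For $\sigma=\zeta I$ it gives $\zeta^{-\rho'}=\zeta^{m\gamma}$. Since $\rho'<m$, we have $\rho'=0$.

Thus, for generic $Y$, the column space of $\Psi(Y,\theta)$ is the same for all generic $\theta$, and so is its left kernel. A vector $\lambda$ in this left kernel satisfies $\theta\sum_\mu\lambda_\mu G_\mu(Y)=0$ for a dense set of $\theta$. Hence $\sum_\mu\lambda_\mu G_\mu(Y)=0$. It follows that $\rho$ is the dimension of the span.

The proof for block rows is identical, with $\zeta^{\rho'}$ in place of $\zeta^{-\rho'}$. □

### 6.2. The Optimal Size

We use the following theorem of Derksen and Makam [DM17], in the form recorded in [Vol21, Proposition 2.4].

**(DM)** *An affine $e\times e$ pencil which is invertible over the free skew field is invertible at some point of $\mathcal Y_m$, for every positive $m\ge e-1$.*

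**Theorem 6.4.** *Let $L_a=c_a^T\Lambda^{-1}v$, $a=1,\dots,\ell$, be linearly independent rational functions with a common representation (2.1) of size $d$. If $m\ge d$, then $L_1(Y)\xi,\dots,L_\ell(Y)\xi$ are linearly independent for generic $(Y,\xi)\in\mathcal Y_m\times\mathbb C^m$.*

The functions $1,Z_1,\dots,Z_1^{d-1}$ show that the bound $d$ cannot be lowered.

*Proof.* By (DM), $\Lambda(Y)$ is generically invertible. Let $U_1,\dots,U_d$ be the blocks of $\Lambda(Y)^{-1}(v\otimes I_m)$, and put
$$N(Y)=\Bigl\{c\in\mathbb C^d:\ \sum_\mu c_\mu U_\mu(Y)=0\Bigr\}.$$
We first show that $N(Y)$ is generically constant. We may assume that it is generically nonzero.

On a Zariski open set, the reduced echelon basis of $N(Y)$ has fixed pivot positions. Its entries are rational functions of $Y$ which are invariant under conjugation. Let $J$ be the set of nonpivot positions, so that $|J|<d\le m$. The $U_\mu$ with $\mu\in J$ are linearly independent. The remaining $U_\mu$ are combinations of these with invariant coefficients.

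Let $c(Y)$ be a vector of this basis. Differentiate the identity $\sum c_\mu U_\mu=0$ with respect to $Y_j$ in the direction $E\in\mathbb C^{m\times m}$. This gives
$$\sum_{\mu=1}^d\dot c_\mu U_\mu=(c^T\otimes I)\Lambda(Y)^{-1}(\Lambda_j\otimes I)\operatorname{col}(EU_1,\dots,EU_d)=\sum_{\mu\in J}T_\mu EU_\mu,\tag{6.2}$$
where the $T_\mu$ are covariant and do not depend on $E$.

For generic $Y$, Proposition 6.3 gives $\xi$ such that the vectors $U_\mu\xi$, $\mu\in J$, are independent. By the choice of $E$, the vectors $EU_\mu\xi$, $\mu\in J$, can then be prescribed arbitrarily. Applying (6.2) to $\xi$ shows that the range of each $T_\mu$ lies in the span of $U_1\xi,\dots,U_d\xi$. This span has dimension $|J|<m$. By Lemma 6.2, every $T_\mu$ is zero.

Now (6.2) says that $\dot c\in N(Y)$. The pivot entries of $c$ are constant, so those of $\dot c$ vanish. Hence $\dot c=0$. Since $j$ and $E$ were arbitrary, $N(Y)$ is generically constant.

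Suppose the matrices $L_a(Y)$ are generically dependent. By what we have proved, some constant $\lambda\neq0$ makes $L=\sum\lambda_aL_a$ vanish identically in size $m$. Evaluating at real tuples and taking real or imaginary parts, we may assume that $\lambda$ is real. By hypothesis $L$ is nonzero in the free skew field. Taking a Schur complement, we see that the pencil
$$\begin{pmatrix}\Lambda&v\\ \sum_a\lambda_ac_a^T&0\end{pmatrix}$$
is invertible over that field. It has size $d+1$, so by (DM) it is generically invertible on $\mathcal Y_m$. Then $L(Y)$ is generically invertible, a contradiction.

Thus the matrices $L_a(Y)$ are generically independent. The vectors $c_a$ are independent, so $\ell\le d\le m$. Proposition 6.3 completes the proof. □

## 7. Separating Vectors in a Kernel

### 7.1. Prime Sizes

The dominance established in the next proof is an instance of the incompressibility of Severi–Brauer varieties of division algebras of prime degree; see [Kar13]. We give a direct argument, in the spirit of the degree formulas of Rost and Zainoulline [Zai10].

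We need the following classical fact [vdW28]. Let $\mathcal X\subseteq\mathbb P^{u}\times\mathbb P^{u'}$ be an irreducible variety of dimension $e$ over an algebraically closed field of characteristic zero. For large $\alpha$ and $\beta$, its bigraded Hilbert function is a polynomial of total degree $e$ with leading form
$$\sum_{j=0}^{e}\delta_j\,\frac{\alpha^{e-j}\beta^j}{(e-j)!\,j!}.\tag{7.1}$$
Here $\delta_j$ is the number of points of $\mathcal X$ on $e-j$ general hyperplanes of the first factor and $j$ general hyperplanes of the second.

**Lemma 7.1.** *Let $m=p$ be prime. Suppose that $G_1,\dots,G_s$ in (6.1) are generically linearly independent and $s\le p-1$. Let $F(Y,\xi)$ be a nonzero polynomial on $\mathcal Y_p\times\mathbb C^p$, homogeneous in $\xi$. Then there are $Y,\theta,\xi$ with*
$$\operatorname{rank}\Psi(Y,\theta)=s,\qquad\Psi(Y,\theta)\xi=0,\qquad F(Y,\xi)\ne0.$$

*Proof.* Lengthen the $G_\mu$ by $p-1-s$ zero blocks. For each new position, adjoin a column with the identity in that position and zeros elsewhere. This reduces the lemma to the case $s=p-1$.

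By Proposition 6.3, $\Psi$ has generic rank $p-1$. Let $\xi(Y,\theta)$ be its vector of signed maximal minors, which generically spans its kernel. Under the action of $\sigma$ this vector becomes $(\det\sigma)^{-1}\sigma\xi(Y,\theta)$. It defines a rational map
$$\varphi:\mathbb P^{e}\dashrightarrow\mathbb P^{p-1},\qquad\theta\mapsto\xi(Y,\theta),\qquad e=\kappa p-1,$$
over the field $K=\mathbb C(\mathcal Y_p)$. It suffices to show that $\varphi$ is dominant. For then $F(Y,\xi(Y,\theta))$ is not identically zero, and a generic $(Y,\theta)$ has the required properties.

Let $W_{\alpha\beta}$ be the space of complex polynomials of bidegree $(\alpha,\beta)$ in $(\theta,\xi)$, with the action
$$(\sigma P)(\theta,\xi)=P\bigl(\theta(I_\kappa\otimes\sigma),\sigma^{-1}\xi\bigr).$$
The matrix $\zeta I$ acts as $\zeta^{\alpha-\beta}$. Let $N_{\alpha\beta}(Y)$ consist of those $P\in W_{\alpha\beta}$ for which $P(\theta,\xi(Y,\theta))=0$ for all $\theta$. Both $N_{\alpha\beta}(Y)$ and the whole space $W_{\alpha\beta}$ satisfy the hypotheses of Lemma 6.2. So the generic codimension $h(\alpha,\beta)$ of $N_{\alpha\beta}(Y)$ satisfies
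$$(\alpha-\beta)\,h(\alpha,\beta)\equiv0\pmod p.\tag{7.2}$$

The generic rank of a matrix over $K$ equals its rank over the algebraic closure $\overline K$. Hence $h$ is the Hilbert function of the closure $\mathcal X$ of the graph of $\varphi$ over $\overline K$. This variety is irreducible of dimension $e$. It projects birationally onto $\mathbb P^e$, so $\delta_0=1$ in (7.1).

Let $1\le j\le p-1$. For large $\alpha,\beta$, take $e+1-j$ forward differences in $\alpha$ and $j$ forward differences in $\beta$ of the left side of (7.2). That side is a polynomial of total degree $e+1$, so only its monomial $\alpha^{e+1-j}\beta^j$ contributes. By (7.1),
$$(e+1-j)\,\delta_j-j\,\delta_{j-1}\equiv0\pmod p.$$
Since $p$ divides $e+1$ and does not divide $j$, we get $\delta_j\equiv-\delta_{j-1}$. Therefore $\delta_{p-1}\equiv\pm1$, and in particular $\delta_{p-1}\ne0$.

Now $p-1$ general hyperplanes of $\mathbb P^{p-1}$ meet in a general point. So $\mathcal X$ has a point over a general point of $\mathbb P^{p-1}$, and $\varphi$ is dominant. □

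### 7.2. All Sizes from $3d$ On

Let $V$ have order $d$ and block linearly independent coefficients. Let $\mathcal E$ be a set of linked pairs, and let $\theta=(\theta_1,\dots,\theta_r)$ be a list of row vectors. Denote by $\Psi_{\mathcal E}(Y,\theta)$ the matrix with rows
$$\theta_aL_b(Y),\qquad(a,b)\in\mathcal E.$$

**Proposition 7.2.** *Let $m\ge3d$. For generic $Y\in\mathcal Y_m$ the following hold.*

i. *If $|\mathcal E|\le m$, then $\Psi_{\mathcal E}(Y,\theta)$ has rank $|\mathcal E|$ for some $\theta$.*

ii. *If $|\mathcal E|\le m-1$, then for some $\theta$ this matrix has rank $|\mathcal E|$ and its kernel contains a separating vector.*

*Proof.* The matrix $\Psi_{\mathcal E}$ has the form (6.1). The column $G_{ab}$ has $L_b$ in position $a$ and zeros elsewhere. For fixed $a$ the indices $b$ lie in one block. So, by Theorem 6.4, the $G_{ab}$ are generically independent in every size at least $d$. Proposition 6.3 now gives (i).

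For (ii), it suffices to find one triple $(Y,\theta,\xi)$ with the stated properties at which the pencils are invertible. Indeed, keep $\theta$ fixed and vary $Y$. Lemma 5.2 extends $\xi$ to a kernel vector depending rationally on $Y$, and being separating is a Zariski open condition.

By Bertrand's postulate there is a prime $p$ with $d\le p\le2d$. Then $m-p\ge d$. By Proposition 6.3 we can choose $(Y',\theta')$ in size $m-p$ such that $\Psi'=\Psi_{\mathcal E}(Y',\theta')$ has rank $\min(|\mathcal E|,m-p)$. Its left kernel $N$ has dimension at most $p-1$.

We next apply Lemma 7.1 in size $p$ to the columns $\sum\lambda_{ab}G_{ab}$, where $\lambda$ runs through a basis of $N$. To define $F$, choose for each block a maximal minor of $(L_a(Y)\xi)_{i(a)=i}$ which is not identically zero; this is possible by Theorem 6.4. Let $F$ be the product of these minors and a high power of the determinants of the pencils.

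We obtain $Y''$, $\theta''$ and a separating vector $\xi''$ such that $\Psi''=\Psi_{\mathcal E}(Y'',\theta'')$ satisfies
$$\lambda^T\Psi''\ne0\quad(0\ne\lambda\in N),\qquad\lambda^T\Psi''\xi''=0\quad(\lambda\in N).$$
By the first property, $(\Psi'\ \ \Psi'')$ has rank $|\mathcal E|$. By the second, $\Psi''\xi''$ lies in the range of $\Psi'$, say $\Psi''\xi''=-\Psi'\xi'$.

Put $Y=Y'\oplus Y''$, $\theta_a=(\theta'_a,\theta''_a)$ and $\xi=\xi'\oplus\xi''$. Then $\Psi_{\mathcal E}(Y,\theta)=(\Psi'\ \ \Psi'')$ annihilates $\xi$. The vector $\xi$ is separating because $\xi''$ is. □

## 8. Proof of Theorem 3.2

We divide the linked pairs between two direct summands. The following lemma allows any division of their number.

**Lemma 8.1.** *The entries of $V$ can be numbered so that the following holds. For every integer $s$ with $0\le s\le t$ there is $J\subseteq\{1,\dots,r\}$ such that exactly $s$ linked pairs $(a,b)$, $b<a$, have $a\in J$.*

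*Proof.* Treat the sets $\{i,i^*\}$ one after another. If $i=i^*$, list the block in any order. Otherwise alternate between the two blocks, beginning with the larger one, and then list what remains of it.

Let $e_a$ be the number of indices $b<a$ linked to $a$. In the first case these numbers run $0,1,2,\dots$. In the second they run $0,1,1,2,2,\dots$, and are constant once the smaller block is exhausted. Hence $e_1=0$ and
$$e_{a+1}\le1+e_a\le1+e_1+\dots+e_a.$$
By induction on $a$, the subset sums of $e_1,\dots,e_a$ are all the integers from $0$ to $e_1+\dots+e_a$. Finally, $e_1+\dots+e_r=t$. □

*Proof of Theorem 3.2.* Renumbering the entries of $V$ does not affect faithfulness, so we use the numbering of Lemma 8.1. By Proposition 5.4(a,c), it is enough to prove part (a) for $n=2m$ with $m\ge3d$ and $t\le2m-1$. We construct a complex certificate as in Proposition 5.4(b).

*Step 1: two summands.* Choose $J$ by Lemma 8.1 with $s=\min(t,m-1)$. Let $\mathcal E_1$ consist of the linked pairs $(a,b)$ with $a\in J$, and let $\mathcal E_2$ consist of the others. Then $|\mathcal E_1|\le m-1$ and $|\mathcal E_2|\le m$.

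For $Y\in\mathcal Y_m$ define $Y^\sharp$ by $Y^\sharp_j=Y_{j^*}^T$. The map $Y\mapsto Y^\sharp$ is a linear automorphism of $\mathcal Y_m$. So for generic $Y$ the pencils are invertible at both tuples, Proposition 7.2(ii) holds at $Y$, and Proposition 7.2(i) holds at $Y^\sharp$. We obtain $\theta'$, $\theta''$ and a separating vector $\xi$ at $Y$ such that
$$\Psi_1=\Psi_{\mathcal E_1}(Y,\theta')\quad\text{and}\quad\Psi_2=\Psi_{\mathcal E_2}(Y^\sharp,\theta'')$$
have independent rows, and $\Psi_1\xi=0$.

Evaluate the coefficients $L_a$ at $Y\oplus Y^\sharp$, and put
$$\theta_a=\begin{cases}(\theta'_a,0),&a\in J,\\(0,\theta''_a),&a\notin J,\end{cases}\qquad x_0=\xi\oplus0.$$
The rows $\theta_aL_b$, over all linked pairs, form the matrix $\Psi_1\oplus\Psi_2$. It has rank $t$ and annihilates the separating vector $x_0$.

*Step 2: a certificate.* For $\varepsilon\ne0$ put $w_a^T=\varepsilon^{-a}\theta_a$. Multiplying row $(a,b)$ of $\Phi(w)$ by $\varepsilon^a$ gives
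$$\theta_aL_b-\varepsilon^{a-b}\theta_bL_a.$$
Since $b<a$, the rescaled matrix tends to $\Psi_1\oplus\Psi_2$ as $\varepsilon\to0$. By Lemma 5.2, for small $\varepsilon$ it has rank $t$ and annihilates a vector $x$ close to $x_0$. Such an $x$ is separating. Hence $(x,w)$ is a certificate at $Y\oplus Y^\sharp$.

*Step 3: restoring the transposes.* We use the standard hyperbolic change of basis
$$\sigma=\frac1{\sqrt2}\begin{pmatrix}I&I\\ \sqrt{-1}\,I&-\sqrt{-1}\,I\end{pmatrix},\qquad\sigma^T\sigma=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$
Define
$$Z_j=\sigma(Y_j\oplus Y_j^\sharp)\sigma^{-1}=\sigma\begin{pmatrix}0&Y_j\\Y_{j^*}^T&0\end{pmatrix}\sigma^T.$$
The last expression shows that $Z_j^T=Z_{j^*}$. Replacing $x$ by $\sigma x$ and $w_a^T$ by $w_a^T\sigma^{-1}$ changes $\Phi(w)$ into $\Phi(w)\sigma^{-1}$, and gives a certificate at $Z$. By Proposition 5.4(b), $f$ is nonzero. This proves (a).

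*Step 4: parts (b) and (c).* Let $n$ be any adequate size. If $M(Z)\ge0$, then $Q$ is positive at $Z$. Conversely, suppose $Q$ is positive on $\mathcal U$. By (a), the faithful points are dense in the interior of $\mathcal U$, and hence in $\mathcal U$. We have $M\ge0$ at these points, and by continuity on all of $\mathcal U$. This proves (b).

In (c), the set $\mathcal G_n$ contains a faithful point $Z_0$. For $Z\in\mathcal G_q$, the tuple $Z_0\oplus Z$ lies in $\mathcal G_{n+q}$ and is faithful by Proposition 5.4(c). Hence $M(Z_0\oplus Z)\ge0$. Up to a simultaneous permutation of rows and columns, this matrix is $M(Z_0)\oplus M(Z)$. Therefore $M(Z)\ge0$. □

## References

[BK13] M. Brešar and I. Klep. A local-global principle for linear dependence of noncommutative polynomials. *Israel J. Math.*, 193:71–82, 2013.

[CHSY03] J. F. Camino, J. W. Helton, R. E. Skelton, and J. Ye. Matrix inequalities: a symbolic procedure to determine convexity automatically. *Integral Equations Operator Theory*, 46:399–454, 2003.

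[DHM11] H. Dym, J. W. Helton, and S. McCullough. Non-commutative varieties with curvature having bounded signature. *Illinois J. Math.*, 55, 2011. arXiv:1202.0056.

[DM17] H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. *Adv. Math.*, 310:44–63, 2017.

[HHLM08] D. M. Hay, J. W. Helton, A. Lim, and S. McCullough. Non-commutative partial matrix convexity. *Indiana Univ. Math. J.*, 57:2815–2842, 2008.

[HKM13] J. W. Helton, I. Klep, and S. McCullough. Free convex algebraic geometry. In *Semidefinite Optimization and Convex Algebraic Geometry*. SIAM, 2013. arXiv:1304.4272.

[HM04] J. W. Helton and S. McCullough. Convex noncommutative polynomials have degree two or less. *SIAM J. Matrix Anal. Appl.*, 25:1124–1139, 2004.

[HMS18] J. W. Helton, T. Mai, and R. Speicher. Applications of realizations (aka linearizations) to free probability. *J. Funct. Anal.*, 274:1–79, 2018.

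[HMV06] J. W. Helton, S. McCullough, and V. Vinnikov. Noncommutative convexity arises from linear matrix inequalities. *J. Funct. Anal.*, 240:105–191, 2006.

[JKMMP22] M. Jury, I. Klep, M. E. Mancuso, S. McCullough, and J. E. Pascoe. Noncommutative partially convex rational functions. *Rev. Mat. Iberoam.*, 38, 2022. arXiv:2005.01086.

[Kar13] N. A. Karpenko. Upper motives of algebraic groups and incompressibility of Severi–Brauer varieties. *J. Reine Angew. Math.*, 677:179–198, 2013.

[Sal99] D. J. Saltman. *Lectures on Division Algebras*. CBMS Regional Conference Series in Mathematics 94. American Mathematical Society, 1999.

[vdW28] B. L. van der Waerden. On Hilbert's function, series of composition of ideals and a generalisation of the theorem of Bezout. *Proc. Roy. Acad. Amsterdam*, 31:749–770, 1928.

[Vol18] J. Volčič. Matrix coefficient realization theory of noncommutative rational functions. *J. Algebra*, 499:397–437, 2018.

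[Vol21] J. Volčič. Hilbert's 17th problem in free skew fields. *Forum Math. Sigma*, 2021. arXiv:2101.02314.

[Zai10] K. Zainoulline. Degree formula for connective K-theory. *Invent. Math.*, 179:507–522, 2010.
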